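\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Predictable Optimal Stopping by Means of Optimizing Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal stopping on a finite horizon for an admissible family of
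nonnegative rewards indexed by predictable stopping times, with finite value
and with left and right limits along stopping times. We give a short proof of
the formula, stated for such families by Bouhadou and Ouknine, which expresses
the value as the expected reward for stopping just before, at, or just after a
specified time. The formula holds if and only if some optimizing sequence has
uniformly integrable rewards. In particular it holds for uniformly integrable
families, while finiteness of the value alone is not enough. The proof uses no
aggregation, no Mertens decomposition and no semicontinuity of the reward.
\end{abstract}

\section{Introduction}

The general theory of optimal stopping in continuous time goes back to Mertens
\cite{Mer}, Bismut and Skalli \cite{BS} and Maingueneau \cite{Mai}. An irregular
reward need not have an optimal stopping time. Bismut \cite{Bis} therefore
allowed stopping just before a given time, and El Karoui \cite{EK} allowed
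stopping just before, at, or just after it. She proved that such a
\emph{divided} stopping time attains the value for nonnegative reward processes
of class (D) which are measurable for a Meyer $\sigma$-field, and so in
particular for predictable ones; see Bank and Besslich
\cite[Proposition 2.35]{BB}. Elmansouri, Ouknine and Ouknine \cite{EOO} have
recently built a nonlinear version on her theory. In the optional case,
Pennanen and Perkki\"o \cite{PP} obtain existence for right upper
semicontinuous processes of class (D) by compactness, and Kobylanski and Quenez
\cite{KQ} give an elementary treatment of rewards which are only families of
random variables, upper semicontinuous in expectation.

Bouhadou and Ouknine \cite{BO} study families $\phi$ indexed by
\emph{predictable} stopping times, with value function
\begin{equation}\label{value}
V_p(S):=\esssup_{\tau\in\cT^p_S}E[\phi(\tau)\mid\cF_{S^-}].
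\end{equation}
Their paper leads up to the analogue of El Karoui's formula, which is the last
lemma of their Section 4:
\begin{equation}\label{formula}
V_p(S)=E\big[\phi(\hat\tau^-)\one_{H^-}+\phi(\hat\tau)\one_{H}
+\phi(\hat\tau^+)\one_{H^+}\;\big|\;\cF_{S^-}\big].
\end{equation}
Here $\hat\tau$ is the limit, as $\alpha\uparrow1$, of the first time
$\tau^\alpha$ after $S$ at which $\alpha V_p\le\phi$, and $(H^-,H,H^+)$ is a
partition of $\Omega$ recalled in Section \ref{sec4}.

The difficulty is that $\tau^\alpha$ need not be predictable, so one cannot
stop there as in \cite{KQ}. In \cite{EK} and \cite{BO} it is overcome in three
steps. The family $V_p$ is aggregated into a process (see \cite{DL}). The two
increasing parts of the Mertens decomposition of that process are shown to be
constant up to $\tau^\alpha$. Finally, the one-sided limits of the value at
$\hat\tau$ are matched with those of the reward.

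The purpose of this paper is to prove \eqref{formula} without any of these
steps. We never evaluate anything at $\tau^\alpha$, and we take no one-sided
limits of $V_p$. A single inequality (Lemma \ref{key}) lets us turn any
optimizing sequence into one that converges to $\hat\tau$ from the left on
$H^-$, stationarily on $H$, and from the right on $H^+$. Formula
\eqref{formula} is the limit of the expected rewards along this sequence. The
penalization by $\alpha$ is due to Maingueneau, and Lemma \ref{key} is a
quantitative form of that method. The partition is El Karoui's, and the
definition of $\tau^\alpha$ as an essential infimum comes from \cite{KQ}. What
is added here is the construction of the sequence, and the criterion for
\eqref{formula} that it yields.

Theorem \ref{main} differs from the statement printed in \cite{BO} in three
respects.
\begin{itemize}
\item We keep the hypothesis that $\phi$ has left and right limits, and drop
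right upper semicontinuity in expectation.
\item The only integrability hypothesis in the printed statement is
$V_p(0)<\infty$, although its proof applies a decomposition theorem for
supermartingales of class (D). Without some uniform integrability the statement
is false (Remark \ref{remUI}). Assuming $V_p(0)<\infty$, we show that
\eqref{formula} holds exactly when some optimizing sequence has uniformly
integrable rewards. This includes the class (D) case.
\item Admissibility says nothing about $\phi(\hat\tau)$ where $\hat\tau$ agrees
with no predictable time. We define the event $\{V_p(\hat\tau)=\phi(\hat\tau)\}$
through predictable times only. This is the literal event when $\hat\tau$ is
predictable or $\phi$ is a predictable process, and arbitrary values at other
times cannot be allowed (Remark \ref{remK}).
\end{itemize}

Section \ref{sec2} proves the basic properties of $V_p$. Section \ref{sec3}
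contains a lemma on one-sided limits. Section \ref{sec4} constructs the sequence
and deduces the theorem.

\medskip
\noindent\textbf{Notation and terminology.}
The horizon $T>0$ is finite. The filtration $(\cF_t)_{t\in[0,T]}$ satisfies the
usual conditions, and $\cF_{0^-}=\cF_0$ is trivial. It may or may not be
quasi-left continuous. Relations between random variables or events hold almost
surely. Let $\cT_0$ be the set of $[0,T]$-valued stopping times. For
$\tau\in\cT_0$, let $\cT^p_\tau$ be the set of predictable $\theta\in\cT_0$ with
$\theta\ge\tau$, and let $\cT^p_{\tau^+}$ consist of those for which also
$\theta>\tau$ on $\{\tau<T\}$. We write
\[
\tau_A:=\tau\one_A+T\one_{A^c}.
\]
Apart from integration theory, the proof uses only the following textbook facts.
See \cite[Chapter IV]{DM} for the first three and
\cite[Proposition VI-1-1]{Nev} for the last.
\begin{itemize}
\item[(F1)] $\cT^p_0$ is stable under $\wedge$ and $\vee$. It contains the
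constants of $[0,T]$, and $(\tau+c)\wedge T$ for $\tau\in\cT_0$ and $c>0$.
\item[(F2)] If $\theta\in\cT^p_0$ and $A\in\cF_{\theta^-}$, then
$\theta_A\in\cT^p_0$.
\item[(F3)] Let $\tau,\theta\in\cT_0$. Then
$\{\tau<\theta\}\in\cF_\tau\cap\cF_{\theta^-}$, and
$\cF_{\tau^-}\subset\cF_{\theta^-}$ if $\tau\le\theta$. If both times are
predictable, then $\{\tau=\theta\}\in\cF_{\tau^-}\cap\cF_{\theta^-}$, and the two
$\sigma$-fields have the same trace on this event.
\item[(F4)] An essential supremum is the supremum of a countable subfamily. If
the family is directed upwards, it is the limit of a nondecreasing sequence from
the family.
\end{itemize}

\section{Formulation}\label{sec2}

\begin{definition}
A family $(\phi(\theta),\ \theta\in\cT^p_0)$ of $[0,\infty]$-valued random
variables is \emph{admissible} if each $\phi(\theta)$ is
$\cF_{\theta^-}$-measurable and $\phi(\theta)=\phi(\sigma)$ on
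$\{\theta=\sigma\}$ for all $\theta,\sigma\in\cT^p_0$.
\end{definition}

From now on $\phi$ is admissible, $V_p$ is given by \eqref{value}, and
\[
V_p(0)=\sup_{\theta\in\cT^p_0}E[\phi(\theta)]<\infty .
\]
Clearly $\phi\le V_p$ and $V_p(T)=\phi(T)$. The next proposition is standard
(see \cite[Section 1]{KQ} and \cite[Section 2]{BO}). We include its proof.

\begin{proposition}\label{basic}
The family $V_p$ is admissible, and
$E[V_p(\theta)]=\sup_{\tau\in\cT^p_\theta}E[\phi(\tau)]$ for every
$\theta\in\cT^p_0$.
\end{proposition}

\begin{proof}
Measurability is clear. Let $\sigma,\theta\in\cT^p_0$ and
$A=\{\sigma=\theta\}$. If $\tau\in\cT^p_\sigma$, then $\tau_A\in\cT^p_\theta$ by
(F2) and (F3), and on $A$
\[
E[\phi(\tau)\mid\cF_{\sigma^-}]=E[\phi(\tau_A)\mid\cF_{\theta^-}]\le V_p(\theta).
\]
So $V_p(\sigma)\le V_p(\theta)$ on $A$, with equality by symmetry.

The variables $X_\tau=E[\phi(\tau)\mid\cF_{\theta^-}]$, $\tau\in\cT^p_\theta$,
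are directed upwards. Indeed, $X_\tau\vee X_{\tau'}=X_{\tau''}$ for
$\tau''=\tau_B\wedge\tau'_{B^c}$ and $B=\{X_\tau\ge X_{\tau'}\}$. The second
assertion follows from (F4) and monotone convergence.
\end{proof}

\section{Regularity along predictable stopping times}\label{sec3}

\begin{definition}\label{deflim}
Let $\tau\in\cT_0$. The family $\phi$ is
\begin{itemize}
\item \emph{right limited} (RL) at $\tau$ if there is a random variable
$\phi(\tau^+)$ such that $\phi(\theta_n)\to\phi(\tau^+)$ whenever
$\theta_n\in\cT^p_{\tau^+}$ and $\theta_n\downarrow\tau$;
\item \emph{left limited} (LL) at $\tau$ if there is a random variable
$\phi(\tau^-)$ such that, for every nondecreasing sequence $(\theta_n)$ in
$\cT^p_0$, we have $\phi(\theta_n)\to\phi(\tau^-)$ on the event
$\{\theta_n\to\tau\text{ and }\theta_n<\tau\text{ for all }n\}$.
\end{itemize}
\end{definition}

These are the notions used in \cite{KQ,BO}, tested on predictable sequences
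only; see also Remark \ref{remLL}. The following lemma removes the monotonicity
from them. It is immediate when $\phi$ is a process whose paths have left and
right limits.

\begin{lemma}\label{limits}
Let $\phi$ be RL and LL at $\tau\in\cT_0$, and let $\sigma_n\in\cT^p_0$ converge
to $\tau$. Then, along a deterministic subsequence,
\[
\phi(\sigma_n)\to\phi(\tau^-)\ \text{ on }\{\sigma_n<\tau\text{ eventually}\},
\qquad
\phi(\sigma_n)\to\phi(\tau^+)\ \text{ on }\{\sigma_n>\tau\text{ eventually}\}.
\]
\end{lemma}

\begin{proof}
Put $d_n=|\sigma_n-\tau|$. For fixed $n$, $P(d_k>d_n>0)\to0$ as $k\to\infty$.
After extraction we may thus assume $P(d_{n+1}>d_n>0)\le2^{-n}$. By the
Borel--Cantelli lemma, the two events of the statement are covered, respectively,
by the events
\[
G_m^-=\{\sigma_n\le\sigma_{n+1}<\tau\text{ for all }n\ge m\},\qquad
G_m^+=\{\sigma_n\ge\sigma_{n+1}>\tau\text{ for all }n\ge m\},\qquad m\ge1.
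\]
The nondecreasing sequence $(\sigma_m\vee\dots\vee\sigma_n)_{n\ge m}$ agrees with
$(\sigma_n)_{n\ge m}$ on $G_m^-$. So LL and admissibility give the first limit.

For the second, let $B_n=\{\sigma_n>\tau\}$ and
$\sigma_n'=(\sigma_n)_{B_n}\wedge(\tau_{B_n^c}+1/n)$. This time equals
$\sigma_n$ on $B_n$ and $(\tau+1/n)\wedge T$ elsewhere, and it lies in
$\cT^p_{\tau^+}$ by (F1)--(F3). The sequence
$(\sigma'_m\wedge\dots\wedge\sigma'_n)_{n\ge m}$ lies in $\cT^p_{\tau^+}$,
decreases to $\tau$, and agrees with $(\sigma_n)_{n\ge m}$ on $G_m^+$. Now apply
RL and admissibility.
\end{proof}

\section{Optimizing sequences and the value function}\label{sec4}

Fix $S\in\cT^p_0$ and put
\[
v:=\sup_{\theta\in\cT^p_S}E[\phi(\theta)]=E[V_p(S)]<\infty .
\]
By Proposition \ref{basic}, $E[V_p(\theta)]\le v$ for all $\theta\in\cT^p_S$. A
sequence $(\theta_n)$ in $\cT^p_S$ is called \emph{optimizing} if
$E[\phi(\theta_n)]\to v$.

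For $\alpha\in\,]0,1]$ let
\[
\bT^\alpha_S:=\{\theta\in\cT^p_S:\ \alpha V_p(\theta)\le\phi(\theta)\},
\qquad \tau^\alpha:=\essinf\bT^\alpha_S .
\]
The set $\bT^\alpha_S$ contains $T$ and shrinks as $\alpha$ grows. It is stable
under $\wedge$, because $\phi$ and $V_p$ are admissible. By (F4), $\tau^\alpha$
is the limit of a nonincreasing sequence in $\bT^\alpha_S$. Hence $\tau^\alpha$
is a stopping time, and so is
\[
\hat\tau:=\lim_{\alpha\uparrow1}\uparrow\tau^\alpha .
\]

We define the contact event $K=\{V_p(\hat\tau)=\phi(\hat\tau)\}$ as the essential
union of the events $\{\kappa=\hat\tau\}$, $\kappa\in\bT^1_S$. By (F4) we can
write $K=\bigcup_{k\ge1}\{\kappa_k=\hat\tau\}$ with $\kappa_k\in\bT^1_S$. We set
$\phi(\hat\tau):=\phi(\kappa_k)$ on $\{\kappa_k=\hat\tau\}$, which is unambiguous
by admissibility. For every $\theta\in\cT^p_S$,
\begin{equation}\label{contact}
\{\theta=\hat\tau\}\cap K=\{\theta=\hat\tau\}\cap\{V_p(\theta)=\phi(\theta)\}.
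\end{equation}
Here the inclusion $\subset$ follows from admissibility, and $\supset$ holds
because $\theta_{\{V_p(\theta)=\phi(\theta)\}}\in\bT^1_S$. The partition in
\eqref{formula} is
\[
H^-:=\{\tau^\alpha<\hat\tau\text{ for all rational }\alpha\in\,]0,1[\,\},\qquad
H:=(H^-)^c\cap K,\qquad H^+:=(H^-)^c\cap K^c .
\]

The next lemma says that a nearly optimal time can be moved into $\bT^\alpha_S$,
and then lowered at will within $\bT^\alpha_S$, at a small cost.

\begin{lemma}\label{key}
Let $\varepsilon\in\,]0,1[$ and $\alpha=1-\varepsilon$. Let $\theta\in\cT^p_S$
satisfy $E[\phi(\theta)]\ge v-\varepsilon^2$. Then there is
$\theta'\in\bT^\alpha_S$ such that every $\sigma\in\bT^\alpha_S$ with
$\sigma\le\theta'$ satisfies
\[
E\big|\phi(\sigma)-E[\phi(\theta)\mid\cF_{\sigma^-}]\big|\le2(v+2)\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $A=\{\alpha V_p(\theta)\le\phi(\theta)\}$ and
$\theta'=\theta_A\in\bT^\alpha_S$. On $A^c$ we have
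$\varepsilon\phi(\theta)\le\varepsilon V_p(\theta)\le V_p(\theta)-\phi(\theta)$.
The last variable is nonnegative on $\Omega$ and has mean at most
$\varepsilon^2$. So $E[\phi(\theta)\one_{A^c}]\le\varepsilon$, and
$E[\phi(\theta)\one_A]\ge v-2\varepsilon$. For $\sigma$ as in the statement,
\[
\phi(\sigma)\ \ge\ \alpha V_p(\sigma)\ \ge\
\alpha E[\phi(\theta')\mid\cF_{\sigma^-}]\ \ge\
\alpha E[\phi(\theta)\one_A\mid\cF_{\sigma^-}]\ =:\ Y .
\]
Thus $\phi(\sigma)$ and $E[\phi(\theta)\mid\cF_{\sigma^-}]$ both dominate $Y$,
and both have mean at most $v$. Since
$E[Y]\ge(1-\varepsilon)(v-2\varepsilon)\ge v-(v+2)\varepsilon$, each is within
$(v+2)\varepsilon$ of $Y$ in $L^1$.
\end{proof}

We use this freedom to steer an optimizing sequence to $\hat\tau$. No regularity
of $\phi$ is needed.

\begin{proposition}\label{steer}
There is an optimizing sequence $(\sigma_n)$ such that $\sigma_n\to\hat\tau$ and,
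almost surely, for all large $n$,
\begin{equation}\label{sides}
\sigma_n<\hat\tau\ \text{ on }H^-,\qquad
\sigma_n=\hat\tau\ \text{ on }H,\qquad
\sigma_n>\hat\tau\ \text{ on }H^+ .
\end{equation}
If some optimizing sequence has uniformly integrable rewards, then $(\sigma_n)$
can be chosen with $(\phi(\sigma_n))$ uniformly integrable.
\end{proposition}

\begin{proof}
Take an optimizing sequence $(\theta_n)_{n\ge1}$, with uniformly integrable
rewards if there is one. After extraction, $E[\phi(\theta_n)]\ge v-4^{-n}$. Let
$\alpha_n=1-2^{-n}$, and let $\theta_n'\in\bT^{\alpha_n}_S$ be given by Lemma
\ref{key}. Some sequence in $\bT^{\alpha_n}_S$ decreases to $\tau^{\alpha_n}$,
and $\tau^{\alpha_n}\le\hat\tau$ with strict inequality on $H^-$. So there is
$\rho_n\in\bT^{\alpha_n}_S$ with
\begin{equation}\label{rho}
P(\rho_n>\hat\tau+2^{-n})+P(H^-\cap\{\rho_n\ge\hat\tau\})\le2^{-n}.
\end{equation}
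Define
\[
\sigma_n:=\theta_n'\wedge\rho_n\wedge\kappa_1\wedge\dots\wedge\kappa_n
\ \in\ \bT^{\alpha_n}_S .
\]
By Lemma \ref{key},
$\phi(\sigma_n)-E[\phi(\theta_n)\mid\cF_{\sigma_n^-}]\to0$ in $L^1$. Hence
$(\sigma_n)$ is optimizing. The last assertion follows too, since conditional
expectations of a uniformly integrable family are uniformly integrable.

By \eqref{rho} and the Borel--Cantelli lemma, for large $n$ we have
$\tau^{\alpha_n}\le\sigma_n\le\hat\tau+2^{-n}$, and $\sigma_n<\hat\tau$ on
$H^-$. In particular $\sigma_n\to\hat\tau$. Outside $H^-$ we have
$\sigma_n\ge\tau^{\alpha_n}=\hat\tau$ for large $n$. On $H$ some $\kappa_k$
equals $\hat\tau$, so $\sigma_n=\hat\tau$ there for large $n$.

Finally, suppose that $\sigma_n=\hat\tau$ for infinitely many $n$, and let $m$ be
one such index. By admissibility, $\alpha_nV_p(\sigma_m)\le\phi(\sigma_m)$ for
all these $n$, whence $V_p(\sigma_m)=\phi(\sigma_m)$. By \eqref{contact} this
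happens only on $K$. Therefore $\sigma_n>\hat\tau$ on $H^+$ for large $n$.
\end{proof}

We now pass to the limit.

\begin{theorem}\label{main}
Let $\phi$ be an admissible family with $V_p(0)<\infty$, and let $S\in\cT^p_0$.
Suppose that $\phi$ is RL and LL at $\hat\tau$, and put
\[
Z:=\phi(\hat\tau^-)\one_{H^-}+\phi(\hat\tau)\one_H+\phi(\hat\tau^+)\one_{H^+}.
\]
Then $E[Z\mid\cF_{S^-}]\le V_p(S)$, and the following are equivalent:
\begin{itemize}
\item[\rm(i)] $V_p(S)=E[Z\mid\cF_{S^-}]$, that is, \eqref{formula} holds;
\item[\rm(ii)] $\sup_{\tau\in\cT^p_S}E[\phi(\tau)]=E[Z]$;
\item[\rm(iii)] $(\phi(\theta_n))$ is uniformly integrable for some optimizing
sequence $(\theta_n)$.
\end{itemize}
In particular, {\rm(i)} and {\rm(ii)} hold if the family $\phi$ is uniformly
integrable.
\end{theorem}

\begin{proof}
Let $(\sigma_n)$ be given by Proposition \ref{steer}. By \eqref{sides} and Lemma
\ref{limits}, we may assume after extraction that $\phi(\sigma_n)\to Z$ almost
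surely. Fatou's lemma gives
\[
E[Z\mid\cF_{S^-}]\le\liminf_n E[\phi(\sigma_n)\mid\cF_{S^-}]\le V_p(S).
\]
As $E[V_p(S)]=v<\infty$, it follows that (i) and (ii) are equivalent. Under
(iii) we can take $(\phi(\sigma_n))$ uniformly integrable, and then
$E[Z]=\lim_nE[\phi(\sigma_n)]=v$. Conversely, under (ii), Scheff\'e's lemma gives
$\phi(\sigma_n)\to Z$ in $L^1$, so (iii) holds with $\theta_n=\sigma_n$.
\end{proof}

The three remarks below compare the statement with that of \cite{BO}. They play
no part in the proof. In the two examples $T=1$ and $S=0$. Adding an independent
coin toss to $\cF_1$ changes neither example, and makes the filtration fail to be
quasi-left continuous, as is assumed in \cite{BO}.

\begin{remark}[A finite value is not enough]\label{remUI}
Let $B$ be a Brownian motion. Put $M_t=\exp(B_u-u/2)$ with $u=t/(1-t)$ for $t<1$,
and $M_1=0$. In its augmented filtration, $M$ is a continuous supermartingale on
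$[0,1]$ and a positive martingale on $[0,1[$. The reward $\phi_t=tM_t$ is
continuous. It is also right upper semicontinuous in expectation: if stopping
times $\tau_n$ decrease to $\tau$, then optional sampling and Fatou's lemma give
\[
\limsup_nE[\phi_{\tau_n}]
\le E[M_\tau]-\liminf_nE[(1-\tau_n)M_{\tau_n}]\le E[\phi_\tau].
\]
Optional sampling also gives $V_p(\theta)\le M_\theta$, while stopping at
$\theta\vee t$ gives $V_p(\theta)\ge tM_\theta$ for each $t<1$. Hence
$V_p(\theta)=M_\theta$, $\tau^\alpha=\alpha$, $\hat\tau=1$ and $H^-=\Omega$. All
the printed hypotheses of the last lemma of \cite{BO} hold, yet $V_p(0)=1$ and
$Z=0$.
\end{remark}

\begin{remark}[The contact event]\label{remK}
If $\hat\tau$ is predictable, \eqref{contact} with $\theta=\hat\tau$ shows that
$K$ is literally the event $\{V_p(\hat\tau)=\phi(\hat\tau)\}$.

Suppose instead that $\phi$ is a predictable process, and let $V$ be the
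predictable process aggregating $V_p$, as in \cite{EK,BO}. Then
$K=\{V_{\hat\tau}=\phi_{\hat\tau}\}$. The inclusion $\subset$ is clear. For the
converse, consider the predictable set
$\Gamma=\{V=\phi\}\cap[\![S,\hat\tau]\!]$, whose projection on $\Omega$ contains
$\{V_{\hat\tau}=\phi_{\hat\tau}\}$. By the predictable section theorem
\cite[Chapter IV]{DM}, this projection is a.s.\ a countable union of events
$\{\theta<\infty\}$, where $\theta$ is a predictable time with graph in $\Gamma$.
For such a time, $\theta\wedge T\in\bT^1_S$, so $\theta\ge\hat\tau$. Thus
$\theta=\hat\tau$ on $\{\theta<\infty\}$, and this event lies in $K$.

Values assigned to $\phi$ away from predictable times must be disregarded. Let
$\zeta$ be a standard exponential time, in the augmented filtration of
$(\one_{\{\zeta\le t\}})$, and let
$\phi_t=\one_{\{t>\zeta\}}+2\cdot\one_{\{t=1\le\zeta\}}$. This reward is
nondecreasing, so $V_p(\theta)=E[\phi_1\mid\cF_{\theta^-}]$ and
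$V_t=1+e^{t-1}\one_{\{t\le\zeta\}}$. It follows that
$\tau^\alpha=\hat\tau=\zeta\wedge1$. Since $\zeta$ is totally inaccessible,
$H^+=\{\zeta<1\}$ and $Z=\phi_1$, in agreement with the theorem. Now redefine
$\phi_\zeta:=V_\zeta$ on $\{\zeta<1\}$. No value at a predictable time changes,
and the paths are right upper semicontinuous. But using the new value in the
definition of $H$ would give $H=\Omega$ and $E[Z]=E[V_{\hat\tau}]>V_p(0)$.
\end{remark}

\begin{remark}[Left limits]\label{remLL}
Property LL is not spelled out in \cite{BO}. Every $\theta\in\cT^p_0$ is
announced by a sequence $(\lambda_n)$ in $\cT^p_0$ \cite[Chapter IV]{DM}, and one
might require only that $\phi(\lambda_n)$ have the same limit $\ell(\theta)$
along all such sequences. This already implies LL, in the sense of Definition
\ref{deflim}, at every $\tau\in\cT_0$.

Indeed, let $\theta_n\in\cT^p_0$ increase to $\theta$, which is then predictable,
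and let $D=\{\theta_n<\theta\text{ for all }n\}$. Choose $(\lambda_n)$ announcing
$\theta$ with $P(\lambda_n<\theta_n<\theta)\le2^{-n}$. Then
$\lambda_n\wedge(\theta_n)_{\{\theta_n<\theta\}}$ announces $\theta$ and
eventually equals $\theta_n$ on $D$. So $\phi(\theta_n)\to\ell(\theta)$ on $D$.
Applying this to $\theta_n\wedge\theta'$, for $\theta'\in\cT^p_0$, identifies the
limit with $\ell(\theta\wedge\theta')$ on $D\cap\{\theta=\theta'\}$. By symmetry,
two nondecreasing sequences give the same limit wherever both converge to $\tau$
from strictly below. These limits are patched into $\phi(\tau^-)$ by (F4).
\end{remark}

\begin{thebibliography}{99}

\bibitem{BB} P. Bank and D. Besslich (2018).
On Lenglart's theory of Meyer-$\sigma$-fields and El Karoui's theory of optimal
stopping. arXiv:1810.08485.

\bibitem{Bis} J.-M. Bismut (1979).
Temps d'arr\^et optimal, quasi-temps d'arr\^et et retournement du temps.
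\emph{Ann. Probab.} \textbf{7}, 933--964.

\bibitem{BS} J.-M. Bismut and B. Skalli (1977).
Temps d'arr\^et optimal, th\'eorie g\'en\'erale des processus et processus de
Markov. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{39}, 301--313.

\bibitem{BO} S. Bouhadou and Y. Ouknine (2018).
Optimal stopping in general predictable framework. arXiv:1812.01759.

\bibitem{DL} C. Dellacherie and E. Lenglart (1982).
Sur des probl\`emes de r\'egularisation, de recollement et d'interpolation en
th\'eorie des processus. \emph{S\'eminaire de Probabilit\'es XVI},
Lecture Notes in Math. \textbf{920}, 298--313. Springer.

\bibitem{DM} C. Dellacherie and P.-A. Meyer (1978).
\emph{Probabilities and Potential}. North-Holland.

\bibitem{EK} N. El Karoui (1981).
Les aspects probabilistes du contr\^ole stochastique.
\emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IX--1979},
Lecture Notes in Math. \textbf{876}, 73--238. Springer.

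\bibitem{EOO} B. Elmansouri, A. Ouknine and Y. Ouknine (2026).
Reflected backward stochastic differential equations on Meyer $\sigma$-fields and
nonlinear optimal stopping. arXiv:2612.12983.

\bibitem{KQ} M. Kobylanski and M.-C. Quenez (2012).
Optimal stopping time problem in a general framework.
\emph{Electron. J. Probab.} \textbf{17}, no.~72, 1--28.

\bibitem{Mai} M. A. Maingueneau (1978).
Temps d'arr\^et optimaux et th\'eorie g\'en\'erale.
\emph{S\'eminaire de Probabilit\'es XII},
Lecture Notes in Math. \textbf{649}, 457--467. Springer.

\bibitem{Mer} J.-F. Mertens (1972).
Th\'eorie des processus stochastiques g\'en\'eraux. Applications aux
surmartingales. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{22}, 45--68.

\bibitem{Nev} J. Neveu (1975).
\emph{Discrete-Parameter Martingales}. North-Holland.

\bibitem{PP} T. Pennanen and A.-P. Perkki\"o (2018).
Optimal stopping without Snell envelopes. arXiv:1812.04112.

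\end{thebibliography}

\end{document}
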